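# Defining Spurious Roots in Normal Mixture Models: A Gap between log n and n for Components of Non-negligible Height

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood equations of a normal mixture with unequal covariances have roots in which a component fits a chance pattern in the data. These roots are called spurious, but the term has lacked a mathematical definition, since no boundary between a chance pattern and a small real group was known. We prove that such a boundary exists. Fix the dimension and the number of fitted components, and let the data come from any continuous density with a Gaussian tail bound, not necessarily a normal mixture. With probability tending to one, simultaneously over all roots, every component whose weighted density reaches a fixed height accounts either for $O(\log n)$ observations or for a fixed fraction of the sample. The order $\log n$ is attained by local maximizers. We call a component $k$-spurious if $k$ observations carry half of its weight. For $k=o(n)$ and at least two fitted components, discarding the $k$-spurious components brings all fitted densities uniformly close to solutions of the population likelihood equations if and only if $k/\log n\to\infty$.

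*Key words:* EM algorithm, Likelihood equation, Misspecification, Normal mixture, Spurious local maximizer.

## 1. Introduction

The likelihood of a normal mixture with unequal covariances is unbounded. In practice one therefore runs the EM algorithm from many starting values and inspects the roots that it finds. Since Day [4], it has been known that some of these roots contain a component supported by a few observations lying close together or close to a hyperplane. McLachlan and Peel [12, Chapter 3] recommend recognizing such spurious roots by their small weights and small covariance eigenvalues.

One response is to change the estimation problem, by constraining the covariances [7, 9], using a sieve [16], or adding a penalty [3]. The resulting theory concerns the global maximizer of the modified problem. It does not say whether a given root is spurious.

Seo and Kim [15] instead ranked the roots after deleting the $k$ observations with the largest likelihood terms or the largest scores. They left the choice of $k$ open, and traced the difficulty to the lack of a mathematical definition of a spurious root. They hoped that deletion could supply one. They also asked what happens to the roots when the model is misspecified.

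Little is known about the set of all roots. Their number can be arbitrarily large [1]. On bounded parameter sets where the log likelihood is smooth, sample stationary points can be matched with population ones [13], but this excludes the nearly singular components at issue. A population mixture likelihood can itself have poor local maximizers [10]. These are not caused by sampling, and we do not call them spurious. To our knowledge, no earlier result rules out a root with a pronounced cluster of, say, $\sqrt n$ observations. If clusters of all sizes occurred, any definition would be arbitrary.

In this article we show that they do not occur. Fix the dimension and the number of components, and suppose that the true density is continuous and has a Gaussian tail bound. Then, with high probability, a component of non-negligible height has size at most $C\log n$ or at least $cn$. This holds for all roots at once, whatever their likelihood values. For these components, the diagnostics based on weights, determinants, scores and deletion agree. The result leads to a definition by deletion, and we determine which sequences $k=o(n)$ make it work.

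The main tool is an identity showing that a group of components can never be stationary on a flat background. It is an analogue of the scaling identities of Derrick [5] and Pohozaev [14] for elliptic equations, and we combine it with a rescaling argument of the kind used by Gidas and Spruck [8]. Our construction of large spurious components follows the idea of the Erdős–Rényi law [6].

Section 2 fixes notation and gives two examples. Section 3 introduces the definition, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2. Motivating examples

Let $X_1,\dots,X_n$ be a random sample from a distribution $P$ on $\mathbb R^p$ with density $f_0$, and let $P_n$ be the empirical distribution. We write $Q\psi=\int\psi\,dQ$. An $m$-component normal mixture has density
$$f=\sum_{j=1}^m g_j,\qquad g_j(x)=w_j\,\phi(x;\mu_j,\Sigma_j),$$
where $w_j>0$, $\sum_j w_j=1$ and each $\Sigma_j$ is positive definite. No other constraint is imposed. Let $\tau_j=g_j/f$ be the posterior probability of component $j$.

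The mixture is a *root for* $Q$ if
$$Q(q\,\tau_j)=\int q\,g_j\,dx\quad\text{for every $j$ and every polynomial $q$ of degree at most 2.}\tag{2.1}$$
For $Q=P_n$ these are the likelihood equations, or equivalently the fixed-point equations of EM, and we simply say *root*. For $Q=P$ we say *population root*.

The *size*, *volume* and *height* of component $j$ are
$$n_j=nw_j,\qquad v_j=|\Sigma_j|^{1/2},\qquad h_j=\max_x g_j(x)=(2\pi)^{-p/2}w_j/v_j .$$
At a root, $n_j=\sum_i\tau_j(X_i)$. We write $\sigma_j^2$ for the smallest eigenvalue of $\Sigma_j$.

**Example 1.** Take a root with $m-1$ components and replace $g_1$ by the two components $tg_1$ and $(1-t)g_1$, where $0<t<1$. The result is again a root. So components of all sizes do occur, and a gap requires some restriction. Here the small component has height $th_1$, which vanishes with $t$. We will see that a lower bound on the height is the only restriction needed on the components.

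**Example 2.** Consider a narrow univariate component, written in standardized units as $G(y)=he^{-y^2/2}$. On its scale, the true density and a broad fitted background are nearly constant. Suppose that they equal $\rho>0$ and $b>0$ exactly. Since $(y^2-1)G=-(yG)'$, equation (2.1) with $q=y^2-1$ requires that $\rho\int (yG)'/(b+G)\,dy=0$. However, integration by parts gives
$$-\int\frac{(yG)'}{b+G}\,dy=\int\left\{\log\Big(1+\frac Gb\Big)-\frac{G}{b+G}\right\}dy>0.\tag{2.2}$$
Thus EM widens the component, whatever the values of $h$, $b$ and $\rho$. The same calculation proves (2.2) when $G$ is any finite sum of weighted normal densities.

This suggests that only a sampling fluctuation can hold a narrow component in place. A fluctuation of fixed relative size among $N$ observations has probability exponentially small in $N$, and there are polynomially many places to look for one. One therefore expects $N=O(\log n)$.

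## 3. $k$-spurious components

### 3.1. Score-based definition

The score of $X_i$ for the weight $w_j$ is $\partial\log f(X_i)/\partial w_j=\tau_j(X_i)/w_j$. Let $s_j$ be the largest of these $n$ scores. Following the idea of score-based deletion in [15], we delete observations in decreasing order of this score until the component has lost half of its size. The number of deletions is
$$d_j=\min\Big\{|I|:\ \sum_{i\in I}\tau_j(X_i)\ge n_j/2\Big\}.$$

**Definition 1.** Component $j$ of a root is *$k$-spurious* if $d_j\le k$. A root is $k$-spurious if it has such a component. The *$k$-pruned fit* of a root is
$$f^{(k)}=\sum_{j:\,d_j>k}g_j .$$

The definition is affine invariant, needs only the final E-step, and involves no other root. Since $0\le\tau_j\le1$, we have
$$d_j\ge \frac{n_j}2,\qquad \frac{n}{2d_j}\le s_j\le\frac1{w_j}.\tag{3.1}$$

### 3.2. Choice of $k$

Under Assumption 1 below, all sequences with $k/\log n\to\infty$ and $k/n\to0$ eventually give the same classification of the components above any fixed height. An example is $k=\lceil(\log n)^2\rceil$. A bounded $k$ misses spurious components of arbitrarily large height, by Theorem 4. This concerns recognizing spurious roots, and does not exclude using a bounded $k$ to rank roots as in [15].

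## 4. Separation of spurious and regular components

Throughout, $p$ and $m$ are fixed. Constants may depend on $p$, $m$ and $f_0$.

**Assumption 1.** The density $f_0$ is continuous, and $f_0(x)\le K\exp(-\|x\|^2/K)$ for some $K>0$ and all $x$.

This covers every finite normal mixture, whether its order is smaller than, equal to or larger than $m$. It also covers every continuous density with bounded support.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$ there are $c,C>0$ such that the following holds with probability at least $1-n^{-2}$ for all large $n$. In every root, every component with $h_j\ge\varepsilon$ is of one of two kinds.*

*(S) Spurious: $\;n_j\le C\log n$, $\;d_j\le C\log n$, $\;v_j\le C(\log n)/n\;$ and $\;s_j\ge cn/\log n$.*

*(R) Regular: $\;n_j\ge cn$, $\;d_j\ge cn$, $\;s_j\le C$, $\;\|\mu_j\|\le C$, and all eigenvalues of $\Sigma_j$ lie in $[c,C]$.*

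Suppose that each point is assigned to a component with the largest posterior probability. The height condition then holds automatically for clusters that meet a given bounded region.

**Corollary 1.** *Under Assumption 1, let $B$ be a bounded set. With constants depending on $B$, the conclusion of Theorem 1 holds for every component to which some point of $B$ is assigned. In case (S), at most $mC\log n$ observations are assigned to that component. If $f_0$ has bounded support, this applies to every nonempty cluster of every root.*

**Proof** See Appendix A.2 for the theorem and the corollary.

In the two most common settings, the gap requires no moment condition. It holds for Cauchy data, for example.

**Theorem 2.** *Suppose that $p=1$ or $m=2$, and that $f_0$ is uniformly continuous. For every $\varepsilon>0$ there are $c,C>0$ such that, with probability at least $1-n^{-2}$ for all large $n$, every component of every root with $h_j\ge\varepsilon$ satisfies $n_j\le C\log n$ or $n_j\ge cn$.*

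**Proof** See Appendix A.3.

For bounded data we obtain an inequality that also covers components of vanishing height.

**Theorem 3.** *Suppose that $f_0$ is Lipschitz on $\mathbb R^p$ and has bounded support. There is a constant $C$ such that, with probability at least $1-n^{-2}$ for all large $n$, every component of every root with $n_j\ge C\log n$ satisfies*
$$h_j\le C\left(\frac{\log n}{n_j}+\sigma_j\right).$$

**Proof** See Appendix A.4.

Since $w_j\ge h_j\sigma_j^p$, in this setting a component of height at least $\varepsilon\in(0,1]$ has size at most $C'\varepsilon^{-1}\log n$ or at least $c'\varepsilon^{p+1}n$, with $c',C'$ free of $\varepsilon$. The first bound has the correct order in both $n$ and $\varepsilon$, even for local maximizers.

**Theorem 4.** *Under Assumption 1, let $m\ge2$. There is $c_0>0$ such that, for every fixed $\varepsilon>0$, with probability tending to one the likelihood has a local maximizer in which $m-1$ components satisfy*
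$$h_j\ge\varepsilon,\qquad c_0\varepsilon^{-1}\log n\le n_j\le4c_0\varepsilon^{-1}\log n.$$

**Proof** See Appendix A.5.

A definition of spuriousness should leave only structure that has a counterpart in the population. Let $\mathcal F_m$ be the set of densities of population roots with at most $m$ components, and put
$$\Delta_n(k)=\sup_{\text{roots}}\ \inf_{f^*\in\mathcal F_m}\ \sup_{x\in\mathbb R^p}\big|f^{(k)}(x)-f^*(x)\big| .$$

**Theorem 5.** *Under Assumption 1, let $m\ge2$ and $k_n=o(n)$. If $k_n/\log n\to\infty$, then $\Delta_n(k_n)\to0$ almost surely. Otherwise, $\Delta_n(k_n)$ does not tend to zero in probability.*

**Proof** See Appendix A.6.

By (3.1), pruning with $k_n=o(n)$ eventually retains every component whose weight stays away from zero. In particular, it leaves a consistent root of a correctly specified model unchanged.

## 5. Discussion

Under Assumption 1, and above any fixed height, the distinction between spurious and regular components does not depend on a delicate tuning constant. Weights, determinants, weight scores and deletion numbers all separate the same two classes. This remains true when the normal model or its order is wrong.

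The results have three limitations. First, the constants in Theorems 1–3 come from compactness arguments, so they give no numerical cutoff for a small sample. Second, Theorem 1 does not classify components of very small height, which may still claim observations far in the tails. Third, a population root need not fit well, so the roots that survive must still be compared.

We do not know whether the tail bound can be removed when $p\ge2$ and $m\ge3$. It would also be useful to know how the constants grow with $p$.

## APPENDIX: PROOFS

### A.1. Preliminary lemmas

Assumption 1 is in force except in Section A.3. Let $\mathcal C$ consist of all parallelepipeds and all sets $\{\sum_{l=1}^m q_le^{r_l}>0\}$, where $q_l,r_l$ are polynomials of degree at most 2. It contains all open ellipsoids.

The real exponential field is o-minimal [17], and every definable family in an o-minimal structure has finite Vapnik–Chervonenkis dimension [11]. Hence the shatter coefficient $\mathbb S(n)$ of $\mathcal C$ grows polynomially. We use the relative deviation inequalities [2, Theorem 5.1]: with $\delta=4\{\log\mathbb S(2n)+\log(4/\alpha)\}/n$, each of the bounds
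$$P(D)-P_n(D)\le\sqrt{\delta P(D)},\qquad P_n(D)-P(D)\le\sqrt{\delta P_n(D)}$$
holds for all $D\in\mathcal C$ with probability at least $1-\alpha$.

For an affine map $L$, let $\det L$ be the determinant of its linear part and $\|L\|$ its largest coefficient in absolute value. Put $K_1=2K^2(36\pi K)^{p/2}+1$. Call a probability measure $Q$ *$\delta$-close* if it has the following properties.

(a) $|Q(D)-P(D)|\le\sqrt{\delta P(D)}+\delta$ for all $D\in\mathcal C$. In particular, $Q(D)\le2P(D)+2\delta$.

(b) $Q\|x\|^2\le K_1$.

(c) For all integers $R\ge1$ and all invertible affine $L$ with $\|L\|\le\delta^{-p-2}$,
$$Q\big(\|x\|^2\,1\{\|Lx\|\le\|x\|,\ \|x\|>R\}\big)\le K_1e^{-R^2/(4K)}/|\det L|+\delta .$$

**Lemma 1.** *The measure $P$ is $\delta$-close for every $\delta>0$. For some $C_0$ and all large $n$, the measure $P_n$ is $\delta_n$-close with probability at least $1-n^{-2}$, where $\delta_n=C_0(\log n)/n$.*

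**Proof** Property (a) follows from the deviation inequalities with $\alpha=n^{-3}$.

Write $D_s(L,R)=\{\|Lx\|\le s\|x\|,\ \|x\|>R\}$. Rounding the coefficients of $L$ to multiples of $1/(2p)$ gives a map $L'$ with $\|Lx-L'x\|\le\|x\|$ for $\|x\|\ge1$. Therefore
$$D_1(L,R)\subset D_2(L',R)\subset D_3(L,R).$$
For $\|L\|\le n^{p+2}$ and $R\le n$, the sets $D_2(L',R)$, together with $\mathbb R^p$, number at most $n^A$, where $A$ depends only on $p$. For each such set $D$,
$$E\exp\Big\{\frac1{2K}\sum_i\|X_i\|^21_D(X_i)\Big\}\le\exp\Big\{nK\int_De^{-\|x\|^2/(2K)}dx\Big\}.$$
By Markov's inequality, with probability at least $1-n^{-3}$ all these sets satisfy
$$P_n(\|x\|^21_D)\le2K^2\int_De^{-\|x\|^2/(2K)}dx+2K(A+3)\frac{\log n}n.$$
The same bound holds for $P$ without the last term.

Taking $D=\mathbb R^p$ gives (b). On $D_3(L,R)$ we have
$$\frac{\|x\|^2}{2K}\ge\frac{R^2}{4K}+\frac{\|Lx\|^2}{36K},$$
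and integration gives (c). The case $R>n$ is trivial for $P_n$, since (b) gives $\|X_i\|^2\le K_1n$. ∎

Put $u_j(x)=\Sigma_j^{-1/2}(x-\mu_j)$ and $E_j=\{\|u_j\|^2<2p\}$. In the next two lemmas, $\delta$ is sufficiently small, $Q$ is $\delta$-close, and $f$ is a root for $Q$. The constants do not depend on $\delta$, $Q$ or $f$.

**Lemma 2.** *There are constants $C_1$, $H$ and $a\ge1$ with the following properties.*

*(i) $w_j/2\le Q(\tau_j1_{E_j})\le Q(E_j)\le C_1v_j+2\delta$. Moreover, $h_j\le H$ if $w_j\ge8\delta$.*

*(ii) $\|\mu_j\|^2+\operatorname{tr}\Sigma_j\le K_1/w_j$. If $w_j\ge\max(c,8\delta)$, then $(\mu_j,\Sigma_j)$ lies in a compact set of nondegenerate parameters depending only on $c>0$.*

*(iii) A component of largest weight satisfies $g_j(x)\ge a^{-1}e^{-a\|x\|^2}$ for all $x$.*

**Proof** By (2.1), $Q\tau_j=w_j$ and $Q(\tau_j\|u_j\|^2)=pw_j$. Markov's inequality gives the first inequality in (i). The last follows from (a) and the boundedness of $f_0$. If $w_j\ge8\delta$, then $w_j\le4C_1v_j$, which bounds $h_j$. A similar counting argument appears in [3].

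For (ii), take $q=\|x\|^2$ in (2.1) and use (b). The lower bound on $v_j$ from (i) then keeps the eigenvalues away from zero. Part (iii) follows from (ii) with $c=1/m$. ∎

**Lemma 3.** *For each $\varepsilon>0$ there is a function $\omega(R)\to0$, as $R\to\infty$, such that $h_j\ge\varepsilon$ and $w_j\ge8\delta$ imply*
$$Q\big(\tau_j\|u_j\|^21\{\|u_j\|>R\}\big)\le\omega(R)\,w_j+4a\delta\qquad(R\ge2\sqrt a).$$

**Proof** Note that $v_j\le w_j/\varepsilon$. Where $\|u_j\|^2>4a\|x\|^2$, Lemma 2 gives $\tau_j\le aHe^{-\|u_j\|^2/4}$. Also, (a) gives $Q(\|u_j\|<r)\le C_\varepsilon r^pw_j$ for $r\ge1$. This region therefore contributes at most
$$aHC_\varepsilon w_j\sum_{r\ge\lfloor R\rfloor}(r+1)^{p+2}e^{-r^2/4}.$$

For the remaining region, put $L=u_j/(2\sqrt a)$. There $\|Lx\|\le\|x\|$, $\|x\|>R/(2\sqrt a)$, and the integrand is at most $4a\|x\|^2$. By Lemma 2, $v_j\ge2\delta/C_1$, while $\|\mu_j\|^2$ and the eigenvalues of $\Sigma_j$ are at most $K_1/\delta$. Hence $\|L\|=O(\delta^{-(p+2)/2})$, and (c) applies with $R'=\lfloor R/(2\sqrt a)\rfloor$. It bounds the contribution by
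$$4a\big\{K_1(2\sqrt a)^pe^{-R'^2/(4K)}v_j+\delta\big\}.\qquad∎$$

### A.2. Proof of Theorem 1 and Corollary 1

The main step is deterministic. We mostly suppress the sequence index $t$, and pass to subsequences without changing notation.

**Proposition 1.** *Let $Q_t$ be $\delta_t$-close, with $\delta_t\to0$, and take a root for each $Q_t$. If $w_j\to0$ and $w_j/\delta\to\infty$, then $h_j\to0$.*

**Proof** Suppose not. We may assume that $w_l$, $w_l/\delta$ and $h_l$ converge in $[0,\infty]$ for every $l$, with $\lim h_j>0$. Call component $l$

- *regular* if $\lim w_l>0$;
- *small* if $\lim w_l/\delta<\infty$;
- *faint* if it is neither regular nor small, and $h_l\to0$;
- *intermediate* otherwise.

By Lemma 2, an intermediate component has $\lim h_l\in(0,H]$. There is at least one. Relabel so that component 1 has the largest volume among them, and put $v=v_1$. Then $v$ has the order of $w_1$, so $v\to0$ and $v/\delta\to\infty$.

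*Step 1: rescaling the data.* Let $T_ty=\mu_1+My$, where $MM^\top=\Sigma_1$ and the first column of $M$ has length $\sigma_1$. Note that $\sigma_1\le v^{1/p}\to0$. Define $\nu_t(D)=Q(T_tD)/v$. By (a), for every box $D$,
$$\nu_t(D)=\int_Df_0(T_ty)\,dy+o(1).\tag{A.1}$$
If $D$ contains $\{\|y\|^2<2p\}$, Lemma 2(i) gives $\nu_t(D)\ge w_1/(2v)$, which stays away from zero.

It follows that $T_t$ is bounded. Otherwise, along a subsequence, $\|T_t\|\to\infty$ and $T_t/\|T_t\|$ converges to a nonzero affine map. Then $\|T_ty\|\to\infty$ for almost every $y$, and the integral in (A.1) tends to zero.

We may thus assume that $T_t\to T$, where $Ty$ does not depend on the first coordinate $y_1$. By (A.1), $\nu_t$ converges vaguely to $\rho(y)\,dy$, where $\rho=f_0\circ T$ is continuous and not identically zero. By Lemma 2(ii), the sum of the regular components, composed with $T_t$, converges locally uniformly to a positive function $b$. Neither $\rho$ nor $b$ depends on $y_1$.

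*Step 2: rescaling the other components.* For an intermediate component $l$,
$$g_l(T_ty)=h_l\exp(-\|L_{l}y\|^2/2),\qquad L_l=u_l\circ T_t,\qquad|\det L_l|=v/v_l\ge1 .$$
We may assume that either $L_l$ converges, necessarily to an invertible map, or $\|L_l\|\to\infty$. Let $J$ be the set of intermediate components of the first kind, so that $1\in J$. For $l\in J$, the function $g_l\circ T_t$ converges to a positive multiple $G_l$ of a nondegenerate normal density. Put $G=\sum_{l\in J}G_l$.

Let $O$ be the set of components that are neither regular nor in $J$. We claim that for every closed box $D$,
$$\int_D\tau_r(T_ty)\,d\nu_t(y)\to0\qquad(r\in O).\tag{A.2}$$
For a small component, the integral is at most $w_r/v\to0$. For the others we use $\tau_r\le\min(1,g_r/g_1)$, noting that $g_1\circ T_t$ is bounded away from zero on $D$. This settles the faint components.

If $r\in O$ is intermediate, we may assume that $L_r/\|L_r\|\to L'\ne0$. For each $\kappa>0$, the function $g_r\circ T_t$ tends to zero uniformly on $D\cap\{\|L'y\|\ge\kappa\}$. The upper limit of the $\nu_t$-measure of the rest of $D$ is at most $\int_{D\cap\{\|L'y\|\le\kappa\}}\rho\,dy$, which tends to zero with $\kappa$. This proves (A.2).

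For $l\in J$ we have the identity
$$\tau_l=\Big(1-\sum_{r\in O}\tau_r\Big)\frac{g_l}{\sum_{r\notin O}g_r}.$$
Together with (A.2), it gives
$$(\tau_l\circ T_t)\,d\nu_t\ \longrightarrow\ \frac{G_l}{b+G}\,\rho\,dy\quad\text{vaguely}.\tag{A.3}$$

*Step 3: the dilation identity.* In the new coordinates, (2.1) reads
$$\int q\,(\tau_l\circ T_t)\,d\nu_t=\int q\,(g_l\circ T_t)\,dy.$$
For $l\in J$, the map $L_l$ has an invertible limit, $w_l/v$ is bounded, and $\delta/v\to0$. Lemma 3 therefore shows that $\|y\|^2$ is uniformly integrable under the measures in (A.3). Hence, for every polynomial $q$ of degree at most 2,
$$\int q\,\frac{G_l}{b+G}\,\rho\,dy=\int q\,G_l\,dy,$$
and the integrals converge absolutely.

Write $\partial_1=\partial/\partial y_1$. The function $q_l=-\partial_1(y_1G_l)/G_l$ is such a polynomial, and $\int q_lG_l\,dy=0$. Summing over $l\in J$ gives
$$-\int\frac{\partial_1(y_1G)}{b+G}\,\rho\,dy=0.\tag{A.4}$$
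Now integrate over $y_1$ first. Since $b$ and $\rho$ are constant in $y_1$, (2.2) shows that the left side of (A.4) equals
$$\int\Big\{\log\Big(1+\frac Gb\Big)-\frac G{b+G}\Big\}\rho\,dy .$$
This is strictly positive, a contradiction. ∎

We now prove Theorem 1. Given $\varepsilon$, there are $c,C>0$ such that, in every root for every $\delta$-close measure, $h_j\ge\varepsilon$ implies $w_j\le C\delta$ or $w_j\ge c$. Otherwise there would be, for each integer $t$, an example with $h_j\ge\varepsilon$ and $t\delta<w_j<1/t$, contrary to Proposition 1. Apply this to $P_n$ on the event of Lemma 1.

In the first case, $n_j=O(\log n)$ and $v_j\le w_j/\varepsilon$. Lemma 2(i) gives $d_j\le nP_n(E_j)=O(\log n)$, and (3.1) gives the bound on $s_j$. In the second case, (R) follows from (3.1) and Lemma 2(ii).

For Corollary 1, a point $x$ assigned to component $j$ has $\tau_j(x)\ge1/m$. If $x\in B$, Lemma 2(iii) gives $h_j\ge(am)^{-1}\inf_Be^{-a\|x\|^2}$, so Theorem 1 applies. The number of assigned observations is at most $m\sum_i\tau_j(X_i)=mn_j$. ∎

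### A.3. Proof of Theorem 2

A uniformly continuous density is bounded and vanishes at infinity. Property (a) and Lemma 2(i) remain valid, and it suffices to prove Proposition 1 from these alone.

Count components with $\lim w_l>0$ and $h_l\to0$ as faint. The remaining regular components have volumes bounded away from zero and infinity. The boundedness argument of Step 1 applies to each of them, so they converge to nondegenerate limits along a subsequence. Steps 1 and 2 now go through, except that $b\equiv0$ if no regular component remains.

If $b\equiv0$, summing (A.3) over $J$ gives $\int\rho\,dy\le\lim\sum_{l\in J}w_l/v<\infty$. This is impossible for a nonzero continuous $\rho\geq0$ that is constant in $y_1$.

Suppose that $b>0$. By (2.1), the measures in (A.3) have bounded masses and second moments, so they converge weakly to limits with finite second moments. Each $q_l$ is bounded below. Indeed, if $p=1$ it has a positive leading coefficient, and if $m=2$ then $J=\{1\}$ and $q_1=y_1^2-1$. Fatou's lemma therefore gives (A.4) with "$\le0$" in place of "$=0$". This again contradicts (2.2). ∎

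### A.4. Proof of Theorem 3

Let $B$ be the support of $f_0$. If the theorem fails, Lemma 1 provides a sequence of $\delta$-close measures $Q$ on $B$, with $\delta\to0$, and roots having a component with
$$w_j\ge8\delta,\qquad h_jw_j/\delta\to\infty,\qquad h_j/\sigma_j\to\infty.$$
Along a subsequence, each component is of one of three types: *small*, if $w_l<8\delta$; *smooth*, if it is not small and $h_l/\sigma_l$ is bounded; or *rough*, if it is not small and $h_l/\sigma_l\to\infty$. Constants below may depend on this subsequence.

Let $b$ be the sum of the smooth components. Since $\|\nabla g_l\|\le h_l/\sigma_l$, we have $\|\nabla b\|\le C$. By Lemma 2, a component of largest weight is smooth, and $c\le b\le C$ on $B$.

Let component 1 maximize $h_l^2v_l$ among the rough components. Write $h,v,\sigma$ for $h_1,v_1,\sigma_1$, and put $W=h^2v$. Then $W/\delta\to\infty$. Use the coordinates $x=T_ty$ and the maps $L_l$ of Section A.2. We may assume that $\|L_l\|+\|L_l^{-1}\|$ is bounded or tends to infinity for each $l$. Let $J$ be the set of rough components for which it is bounded, and let $O$ contain the small components and the other rough ones. Define
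$$g=\sum_{l\in J}g_l,\qquad S=-\frac{\partial_1(y_1g)}{b+g}.$$
For $l\in J$, the volume $v_l$ has the order of $v$, so $h_l\le Ch$ by the choice of component 1. Hence $|S|+(1+|y_1|)g\le C\Psi$ on $B$, where $\Psi=he^{-c\|y\|^2}$.

*Upper bound on $PS$.* Equations (2.1) give $Q\{\partial_1(y_1g)/f\}=0$, that is,
$$QS=\sum_{r\in O}Q(S\tau_r).$$
A small component contributes $O(\delta)$. For a rough $r\in O$, we have $|S|\tau_r\le C\Psi g_r$ on $B$. The level sets of $\Psi g_r$ are ellipsoids, so (a) gives
$$Q(\Psi g_r)\le2K\int\Psi g_r\,dx+2H^2\delta .$$
The ratio $\int\Psi g_r\,dx/(\|\Psi\|_2\|g_r\|_2)$ is the Hellinger affinity of two normal distributions. In the coordinates $y$, one is fixed and the parameters of the other leave every compact set, so the ratio tends to zero. Also $\|\Psi\|_2\|g_r\|_2\le CW$. Thus $QS=o(W)$.

The sets $\{S>z\}$ and $\{-S>z\}$ belong to $\mathcal C$. They miss $B$ for $z\ge Ch$, and have $P$-measure at most $Cv\{\log(Ch/z)\}^{p/2}$ for $0<z<Ch$. Integrating (a) over $z$ gives
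$$|QS-PS|\le C\big(h\sqrt{v\delta}+h\delta\big)=o(W).$$
Therefore $PS=o(W)$.

*Lower bound on $PS$.* Integration by parts in $y_1$ gives
$$PS=P\Big\{\log\Big(1+\frac gb\Big)-\frac g{b+g}\Big\}+\int y_1\log\Big(1+\frac gb\Big)\partial_1f_0\,dx-P\Big(\frac{y_1g}{b+g}\,\frac{\partial_1b}b\Big).$$
Since $|\partial_1f_0|+|\partial_1b|\le C\sigma$ almost everywhere, the last two terms are $O(\sigma hv)=o(W)$. Since $g/b$ is bounded on $B$ and $g\ge he^{-p}$ on $E_1$, the first term is at least $ch^2P(E_1)$.

Finally, $\tau_1\le Ch$ on $B$, so Lemma 2(i) gives $Q(E_1)\ge w_1/(2Ch)\ge cv$. As $v/\delta\to\infty$, property (a) gives $P(E_1)\ge c'v$. Hence $PS\ge c''W$ eventually, a contradiction. ∎

### A.5. Proof of Theorem 4

Let $\vartheta_*$ denote the mean and covariance of $P$. The continuous function $f_0-\phi(\cdot;\vartheta_*)$ has integral zero, so it vanishes at some $x_0$. Put $\beta=f_0(x_0)>0$, and define $\eta$, $N$ and $r_n$ by
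$$\eta=\frac{2\varepsilon(2\pi)^{p/2}}\beta,\qquad N=\frac{\log n}{4\eta^2},\qquad n\beta r_n^p=N.$$
For $\xi=(\alpha,\mu,\Sigma)$ with $\alpha>0$, let $G_\xi=\alpha\phi(\cdot;\mu,\Sigma)$, and put $\xi_0=(\eta,0,I)$. The component $\beta G_\xi\{(x-z)/r_n\}$, placed at a centre $z$, has size $N\alpha$. At $\xi_0$ its height is $2\varepsilon$ and its size is $2c_0\varepsilon^{-1}\log n$, where $c_0=\beta(2\pi)^{-p/2}/16$. Choose a closed ball $U$ about $\xi_0$, inside the parameter space, on which height and size change by a factor of at most 2.

*Step 1: a limiting criterion.* Let
$$\Gamma(\xi)=\int\{(1+G_{\xi_0})\log(1+G_\xi)-G_\xi\}\,dy .$$
The integrand is maximized pointwise only at $G_\xi=G_{\xi_0}$. Hence $\gamma=\Gamma(\xi_0)-\max_{\partial U}\Gamma>0$.

Let $\nu_z$ give mass $1/N$ to each point $(X_i-z)/r_n$, and put
$$\Gamma_z(\xi)=\int\log(1+G_\xi)\,d\nu_z-\alpha.$$
On the event of Lemma 1, the $\nu_z$-measure of a unit cube is bounded uniformly in the cube, $z$ and $n$. The functions $\log(1+G_\xi)$, $\xi\in U$, are equicontinuous and bounded by $Ce^{-c\|y\|^2}$.

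Partition a large cube into small cubes $D_1,\dots,D_s$, and put $\lambda_i=\int_{D_i}(1+G_{\xi_0})\,dy$. Call $z$ *favourable* if $N\nu_z(D_i)=\lfloor N\lambda_i\rfloor$ for all $i$. By the preceding bounds, the partition can be fixed so that, for large $n$, every favourable $z$ satisfies
$$\sup_U|\Gamma_z-\Gamma|\le\gamma/4.\tag{A.5}$$

*Step 2: favourable centres exist.* Take the $\lceil\sqrt n\rceil$ points nearest to $x_0$ in a cubic lattice of spacing $r_n\log n$. They lie within $o(1)$ of $x_0$, and the corresponding cells $z+r_nD_i$ are disjoint for large $n$. The expected count in such a cell is $N|D_i|\{1+o(1)\}$, where $|D_i|$ is Lebesgue measure.

For a bounded number of disjoint cells with expected and prescribed counts $O(\log n)$, the multinomial probability equals the product of the Poisson probabilities times $1+O\{(\log n)^2/n\}$. By Stirling's formula, a centre is favourable with probability $\exp[-N\{I_0+o(1)\}]$, where
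$$I_0=\sum_i\Big(\lambda_i\log\frac{\lambda_i}{|D_i|}-\lambda_i+|D_i|\Big)\le\sum_i\frac{(\lambda_i-|D_i|)^2}{|D_i|}\le\int G_{\xi_0}^2\,dy\le\eta^2 .$$
The number $Z$ of favourable centres therefore has $EZ\ge n^{1/4-o(1)}$. The same Poisson approximation for pairs of centres gives $\operatorname{Var}Z\le EZ+o\{(EZ)^2\}$. So, with probability tending to one, there are distinct favourable centres $z_1,\dots,z_{m-1}$.

*Step 3: a local maximizer.* Let $V$ be a compact neighbourhood of $\vartheta_*$ consisting of nondegenerate parameters. For $(\vartheta,\xi_1,\dots,\xi_{m-1})\in V\times U^{m-1}$, consider
$$f(x)=(1-w)\phi(x;\vartheta)+\sum_{l=1}^{m-1}\beta G_{\xi_l}\Big(\frac{x-z_l}{r_n}\Big),\qquad w=\frac Nn\sum_l\alpha_l .$$
Write its log likelihood as $\sum_i\log\phi(X_i;\vartheta)+NR_n(\vartheta,\xi)$.

For large $n$, the ratio $\beta G_{\xi_l}(y)/\phi(z_l+r_ny;\vartheta)$ is uniformly bounded by $Ce^{-c\|y\|^2}$. With the bound on unit cubes, this shows that $R_n$ is uniformly bounded. The centres tend to $x_0$ and are at least $\log n$ apart in units of $r_n$. The same domination therefore gives
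$$R_n(\vartheta_n,\xi)-\sum_l\Gamma_{z_l}(\xi_l)\to0\quad\text{uniformly on }U^{m-1}\text{ whenever }\vartheta_n\to\vartheta_* .$$

Let $(\hat\vartheta,\hat\xi)$ maximize the likelihood over $V\times U^{m-1}$. Since $NR_n=O(\log n)$, the law of large numbers gives $\hat\vartheta\to\vartheta_*$ in probability. If some $\hat\xi_l$ were on $\partial U$, replacing it by $\xi_0$ would increase $R_n$ by at least $\gamma/2-o_P(1)$, by (A.5). Hence the maximizer is interior with probability tending to one. It is then a local maximizer of the unconstrained likelihood, and the choice of $U$ gives the stated heights and sizes. ∎

### A.6. Proof of Theorem 5

Suppose that $k_n/\log n\to\infty$. Almost surely, $P_n$ is eventually $\delta_n$-close, $P_n\to P$ weakly, and $P_n\|x\|^4$ is bounded. Fix such a sample path and any sequence of roots. It suffices to show that every subsequence has a further subsequence along which $f^{(k_n)}$ converges uniformly to a member of $\mathcal F_m$.

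We may assume that the weights converge. Let $A$ be the set of components with positive limiting weight. By Lemma 2(ii), we may assume that these converge uniformly to nondegenerate components $g_j^*$, whose weights sum to one. By (3.1), they are eventually retained.

For each $\varepsilon>0$, Theorem 1 shows that eventually every component outside $A$ either has height below $\varepsilon$ or has $d_j\le C\log n\le k_n$. Thus $f^{(k_n)}\to f^*=\sum_{j\in A}g_j^*$ uniformly.

For $j\in A$, put $\tilde\tau_j=g_j/\sum_{l\in A}g_l$. Then $0\le\tilde\tau_j-\tau_j\le\sum_{r\notin A}\tau_r$, so for $q$ of degree at most 2,
$$|P_n\{q(\tilde\tau_j-\tau_j)\}|\le(P_nq^2)^{1/2}\Big(\sum_{r\notin A}w_r\Big)^{1/2}\to0 .$$
Also, $\tilde\tau_j\to g_j^*/f^*$ boundedly and locally uniformly. Passing to the limit in (2.1) gives $P(qg_j^*/f^*)=\int qg_j^*\,dx$. Hence $f^*\in\mathcal F_m$.

For the converse, we first show that $\mathcal F_m$ is uniformly equicontinuous. Apply Proposition 1 with $Q=P$ and $\delta=w_j^2$, for each number of components up to $m$. It shows that for every $\kappa>0$ there is $c>0$ such that components of population roots with weight below $c$ have height below $\kappa$. By Lemma 2(ii), the other components have uniformly bounded gradients. This proves the claim.

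Now suppose that $k_n\le M\log n$ along a subsequence, and choose $\varepsilon$ with $c_0/\varepsilon>2M$. By (3.1), for large $n$ in this subsequence the local maximizer of Section A.5 has no $k_n$-spurious component. Its density falls by at least $\varepsilon/2$ between the mean of a narrow component and a point at distance $r_n\sqrt{\log n}\to0$ from it. By equicontinuity, its uniform distance from $\mathcal F_m$ is at least $\varepsilon/8$ for large $n$. Thus $\Delta_n(k_n)\ge\varepsilon/8$ with probability tending to one along the subsequence. ∎
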